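\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\qv}[1]{\langle #1\rangle}

\begin{document}
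\title{Exact Fits and Their Limits in the Calibration of\\ Local-Stochastic Volatility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-asset Local-Stochastic Volatility (LSV) models whose leverage function is fitted to finitely many European prices. The variance factor $V$ is continuous and integrable; it may be non-Markovian and arbitrarily correlated with the spot $S$. If $V$ vanishes on no time interval, every strictly arbitrage-free finite set of prices is matched exactly by a smooth positive leverage function. We then describe the weak limits of these fits as the quotes become dense, assuming that $V$ is almost everywhere positive and that the price surface has continuous positive densities and is absolutely continuous in maturity. On $\{V>0\}$, the variance of any limit is a function $F(t,S,V)$. In its last argument, on the conditional support of $V$, this function is nondecreasing and is the restriction of a holomorphic function with nonnegative real part on the right half-plane. Conversely, travelling-wave leverage functions produce every power $V^\gamma$, $0\le\gamma\le1$. After addition of a linear term, they also produce every such holomorphic function for which $F/V$ is bounded. Hence LSV calibration is unstable: exact fits to ever denser Heston prices can converge to the Heston model, and can also converge to a pure local volatility model. Locally uniform convergence of the densities restores the classical form of the variance.
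\end{abstract}

\section{Introduction}

The Local Volatility (LV) model of Dupire (1994) reproduces a whole surface of European option prices, while Stochastic Volatility models give more plausible dynamics. Local-Stochastic Volatility (LSV) models are meant to do both. With zero rates they read
\begin{equation}\label{eq:lsv}
 dS_t=\ell(t,S_t)\sqrt{V_t}\,dW_t,\qquad S_0=s_0>0,
\end{equation}
where $V$ is a given variance factor and $\ell(t,s)/s$ is the leverage function. We use that name for $\ell$ as well. The practice rests on a division of labour: $V$ is chosen to set the dynamics, and $\ell$ is then determined by the European prices.

When all strikes and maturities are given, the theorem of Gy\"ongy (1986) leads to the requirement
\begin{equation}\label{eq:classical}
 d\qv{S}_t=\sigma^2_{\rm Dup}(t,S_t)\,\frac{V_t}{\E[V_t\mid S_t]}\,dt .
\end{equation}
This McKean--Vlasov equation is commonly solved by the particle method of Guyon and Henry-Labord\`ere (2012). Its well-posedness has been studied, under various assumptions, by Abergel and Tachet (2010), Jourdain and Zhou (2020), Lacker, Shkolnikov and Zhang (2020), and in the recent preprint arXiv:2612.49511. Markets, however, supply finitely many quotes. One must then interpolate them, or fit $\ell$ to them directly as in Cuchiero, Khosrawi and Teichmann (2020).

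Guo, Loeper and Wang (2022) pointed to the instabilities of interpolation and to the lack of an existence theory for the leverage function. They proposed to calibrate to the quotes themselves by semi-martingale optimal transport. Chassagneux, Cr\'epey, Loeper and Ruelland (2026) have since proved well-posedness and stability for such problems under ellipticity and regularity assumptions. Convexity is obtained by leaving the class \eqref{eq:lsv}: the variance becomes a general function of $(t,S,V)$ and the correlation varies with the state. Two questions follow. Can finitely many quotes always be fitted within \eqref{eq:lsv}? And which of the more general models are limits of such fits? For $V\equiv1$ the second question is settled by Lowther (2008), who showed that the LV model depends continuously on its prices. One might expect, by analogy, that dense quotes force \eqref{eq:classical}.

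In this paper, we answer the first question positively, under a condition on $V$ that is also necessary (Theorem \ref{thm:exact}). The condition covers the Heston model without the Feller condition and the rough Heston model. For the second question, we show that the analogy fails, but that the limits are very rigid. Suppose that $V$ is almost everywhere positive, and that the surface has continuous positive densities and is absolutely continuous in maturity. Then every weak limit satisfies $d\qv S=F(t,S,V)\,dt$ on $\{V>0\}$, where, on the conditional support of $V$, the function $F$ is nondecreasing in $v$ and
\[
 F(t,s,v)=\int_{[0,\infty]}\frac{(1+k^2)\,v}{1+k^2v^2}\;m_{t,s}(dk)
\]
for finite measures $m_{t,s}$ (Theorem \ref{thm:structure}). No uniform bound on the leverage functions is assumed. In particular, the elasticity of the variance with respect to the factor lies between $0$ and $1$. In this sense a leverage function can lower the volatility of volatility, although it never observes $V$, but cannot raise it. Every elasticity in $[0,1]$ occurs, and the integral representation is sharp up to a linear term when $F/v$ is bounded (Theorem \ref{thm:waves}). As a result, no number of exactly fitted Heston quotes determines the prices of path-dependent options (Corollary \ref{cor:heston}). What does force \eqref{eq:classical} is locally uniform convergence of the densities (Theorem \ref{thm:stable}).

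The main tool is the local time at which two independent copies of the model meet. At a meeting they share the same leverage, so this local time divided by $V+V'$ defines a positive semidefinite form. Positivity survives weak limits, where it becomes Pick's interpolation condition. A related quadratic identity underlies the uniqueness theorem of Lowther (2008), and the matrices that appear were studied by Audenaert (2011). Integral representations of effective coefficients are classical in homogenisation; see Golden and Papanicolaou (1983) and Avellaneda and Majda (1991). We also borrow the sweeping construction of Chacon and Walsh (1976), the comparison arguments of El Karoui, Jeanblanc-Picqu\'e and Shreve (1998) and Hobson (1998), and the corrector method (Bensoussan, Lions and Papanicolaou, 1978).

The results have limitations. Our necessary and sufficient conditions on $F$ do not coincide. We do not describe the spot--factor correlation of a general limit, and we do not claim that every sequence of fits is tight. The leverage functions that we construct are smooth but large and oscillatory. They show what the quotes allow, and are not proposed as a numerical method.

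Section 2 fixes the setting. Section 3 states and proves the main results. Section 4 applies them to Heston-type factors and to the model of Guo, Loeper and Wang. Two technical lemmas are proved in the Appendix.

\section{Preliminaries}

We work on a filtered probability space, with filtration $(\cF_t)_{t\le T}$ satisfying the usual conditions. It carries a Brownian motion $W$ and a continuous adapted $\R^d$-valued process $Y$, which collects the factors. One coordinate of $Y$ is a nonnegative process $V$ with $\E\int_0^TV_t\,dt<\infty$. Nothing is assumed about the dependence between $Y$ and $W$. The following assumptions are in force only where they are named. The second implies the first.

\begin{assumption}\label{ass:move}
Almost surely, $\int_{t_1}^{t_2}V_t\,dt>0$ for all $t_1<t_2$.
\end{assumption}

\begin{assumption}\label{ass:pos}
$\bP(V_t>0)=1$ for almost every $t$.
\end{assumption}

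Let $\bar\cL$ be the set of Borel functions $\ell:[0,T]\times[0,\infty)\to[0,\infty)$ that vanish at $s=0$ and are Lipschitz in $s$, uniformly in $t$. Let $\cL\subset\bar\cL$ consist of those that are bounded, smooth and strictly positive on $[0,T]\times(0,\infty)$. For $\ell\in\bar\cL$, equation \eqref{eq:lsv} has a unique strong solution $S^\ell>0$. If $\ell$ is bounded, $S^\ell$ is a square-integrable martingale.

Let $\Omega=C([0,T],\R^{1+d})$, with canonical process $X=(S,Y)$ and canonical filtration $(\cG_t)$. Denote by $\Q^\ell$ the law of $(S^\ell,Y)$, and by $\cC$ the weak closure of $\{\Q^\ell:\ell\in\cL\}$ among probability measures on $\Omega$.

\begin{lemma}\label{lem:basic}
{\rm(i)} If $S,\tilde S$ solve the equation in \eqref{eq:lsv} on $[t,T]$ with the same $\ell\in\bar\cL$ and integrable initial values, then $|S-\tilde S|$ is a supermartingale.

{\rm(ii)} If $\ell_n,\ell\in\bar\cL$ have a common Lipschitz constant and $\ell_n(t,\cdot)\to\ell(t,\cdot)$ pointwise for almost every $t$, then $S^{\ell_n}\to S^\ell$ uniformly in probability. Every $\ell\in\bar\cL$ is such a limit of elements of $\cL$, so $\Q^\ell\in\cC$.
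\end{lemma}
\begin{proof}
The difference $D=S-\tilde S$ solves $dD=hD\sqrt V\,dW$ with $h$ bounded. It keeps its sign, so $|D|$ is a nonnegative local martingale. The convergence in (ii) follows by stopping $V$ and applying Gronwall's lemma. To approximate $\ell$, truncate it, mollify in $(t,\log s)$ and add $s/(n(1+s))$.
\end{proof}

\begin{definition}
A \emph{surface} is a function $P(t,K)=\int(K-s)^+\mu_t(ds)$ that is continuous and nondecreasing in $t$, where the $\mu_t$ are probability measures on $(0,\infty)$ with mean $s_0$ and $\mu_0=\delta_{s_0}$.

It is \emph{strict} if, on $K>0$, it is strictly increasing in $t$ and, for $t>0$, strictly convex in $K$.

It is a \emph{Dupire surface} if each $P(\cdot,K)$ is absolutely continuous and the $\mu_t$, $t>0$, have densities $\rho(t,\cdot)$ with $\rho$ continuous and positive on $(0,T]\times(0,\infty)$. In that case $\sigma^2_{\rm Dup}:=2\partial_tP/\rho$.
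\end{definition}

We write $P^\ell(t,K)=\E(K-S^\ell_t)^+$, and denote by $\cC(P)$ the set of $\Q\in\cC$ whose put prices are given by $P$. If $\ell_n\in\cL$ and $P^{\ell_n}\to P$ pointwise, then the law of $S_t^{\ell_n}$ converges to $\mu_t$. The means are all equal to $s_0$, so the variables $S_t^{\ell_n}$ are uniformly integrable. In particular, $S$ is a strictly positive martingale under every $\Q\in\cC(P)$.

\section{Main results}
\subsection{Formulations}

Given a surface $P$ and a finite set $\cK\subset(0,T]\times(0,\infty)$, we say that $\ell$ \emph{fits} $\cK$ if $P^\ell=P$ on $\cK$.

\begin{problem}\label{prob:fit}
Given a strict surface $P$ and a finite set $\cK$, find $\ell\in\cL$ that fits $\cK$.
\end{problem}

Only the quoted values of $P$ enter this problem. Call a finite price vector \emph{strictly arbitrage-free} if it is interior to the set of vectors generated by positive martingales started at $s_0$. Every such vector comes from a strict surface. Indeed, it is a proper convex combination of a Black--Scholes price vector and another martingale price vector, and the marginals of the latter can be interpolated linearly in time.

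\begin{theorem}[Exact calibration]\label{thm:exact}
Problem \ref{prob:fit} has a solution for every strict $P$ and every finite $\cK$ if and only if Assumption \ref{ass:move} holds.
\end{theorem}

\begin{problem}\label{prob:limit}
Let $P$ be strict, and let the finite sets $\cK_n$ increase to a dense subset of $(0,T]\times(0,\infty)$. Describe the weak limits of $\Q^{\ell_n}$, where $\ell_n\in\cL$ fits $\cK_n$.
\end{problem}

The requirement of an exact fit turns out to be no restriction.

\begin{proposition}\label{prop:limits}
Under Assumption \ref{ass:move}, the set of limits in Problem \ref{prob:limit} is $\cC(P)$.
\end{proposition}

We describe $\cC(P)$ by means of two cones of functions on $(0,\infty)$.

\begin{definition}
Let $\cH$ be the set of functions
\begin{equation}\label{eq:herglotz}
 f(v)=\int_{[0,\infty]}\frac{(1+k^2)\,v}{1+k^2v^2}\;m(dk),
\end{equation}
where $m$ is a finite nonnegative measure and the integrand equals $1/v$ at $k=\infty$. For a smooth positive periodic function $A$ with mean one, put
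\[
 R_A(r)=\operatorname*{mean}_y\,A(y)A(y+r),\qquad g_A(v)=\int_0^\infty R_A(r)\,e^{-r/v}\,dr .
\]
Let $\cW$ be the set of finite pointwise limits of nonnegative linear combinations of the functions $g_A$. We set $g(0)=0$ for $g\in\cW$.
\end{definition}

By the Herglotz representation, $\cH$ consists of the restrictions of the holomorphic functions on $\{\operatorname{Re}z>0\}$ that have nonnegative real part and are real on $(0,\infty)$.

\begin{theorem}[Structure of the limits]\label{thm:structure}
Let Assumption \ref{ass:pos} hold, let $P$ be a Dupire surface and let $\Q\in\cC(P)$. Denote by $\pi_{t,s}$ the law of $V_t$ given $S_t=s$ under $\Q$, and by $J_{t,s}$ its support in $(0,\infty)$. There is a Borel function $F$ such that
\[
 \one_{\{V_t>0\}}\,d\qv S_t=F(t,S_t,V_t)\,dt\qquad\Q\text{-a.s.}
\]
Moreover, for almost every $(t,s)$:

{\rm(i)} $F(t,s,\cdot)$ agrees $\pi_{t,s}$-almost everywhere with a function $f_{t,s}\in\cH$;

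{\rm(ii)} $f_{t,s}$ is nondecreasing on $J_{t,s}$.

\noindent In particular,
\begin{equation}\label{eq:elasticity}
 f_{t,s}(v)\le f_{t,s}(v')\le\frac{v'}{v}\,f_{t,s}(v)\qquad\text{for }v<v'\text{ in }J_{t,s}.
\end{equation}
\end{theorem}

The absolute continuity of $\qv S$ on $\{V>0\}$ is part of the conclusion. So is the absence of any dependence on the past or on the other factors. The next theorem goes in the opposite direction.

\begin{theorem}[Attainable limits]\label{thm:waves}
Let $\ell_0,\dots,\ell_q\in\bar\cL$ and $g_1,\dots,g_q\in\cW$. Let $B$ be a $q$-dimensional Brownian motion independent of $\cF_T$, and let $S$ solve
\begin{equation}\label{eq:limitsde}
 dS_t=\ell_0(t,S_t)\sqrt{V_t}\,dW_t+\sum_{j=1}^q\ell_j(t,S_t)\sqrt{g_j(V_t)}\,dB^j_t,\qquad S_0=s_0 .
\end{equation}
Then the law of $(S,Y)$ belongs to $\cC$. The cone $\cW$ contains

{\rm(a)} the functions $v/(1+\lambda v)$, $\lambda\ge0$, and the powers $v^\gamma$, $0\le\gamma\le1$;

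{\rm(b)} the function $f(v)+2Mv$, for every $f\in\cH$ with $M:=\sup_vf(v)/v<\infty$.
\end{theorem}

By (a), every ratio allowed by \eqref{eq:elasticity} occurs. Finally, a stronger convergence of the marginals selects the classical variance.

\begin{theorem}[Stability]\label{thm:stable}
In the setting of Theorem \ref{thm:structure}, let $\Q^{\ell_n}\to\Q$ with $\ell_n\in\cL$. Suppose that the $S_t^{\ell_n}$ have densities $\rho_n(t,\cdot)$, and that $\rho_n\to\rho$ locally uniformly on $(0,T)\times(0,\infty)$. Then \eqref{eq:classical} holds under $\Q$.
\end{theorem}

\subsection{Exact calibration}

A very large leverage on an interval drives the spot to its endpoints, with probabilities that do not depend on $V$. For a convex function $p$, let $\Pi_{a,b}p$ be the function obtained by replacing $p$ on $[a,b]$ with its chord. The map $\Pi_{a,b}$ does not increase uniform distances.

\begin{lemma}\label{lem:sweep}
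Let Assumption \ref{ass:move} hold, let $0<a<b$, and let $w$ be smooth, positive on $(a,b)$ and zero elsewhere. Suppose that $dS=Nw(S)\sqrt V\,dW$ on $[t_1,t_2]$, and put $p_i(K)=\E(K-S_{t_i})^+$. Then $\sup_K|p_2-\Pi_{a,b}p_1|\to0$ as $N\to\infty$, uniformly in the initial value $S_{t_1}$.
\end{lemma}
\begin{proof}
Let $G(s,K)=(s\wedge K-a)^+(b-s\vee K)^+/(b-a)$. Adding $G$ to $(K-s)^+$ replaces it by its chord on $[a,b]$, in either variable. A path started outside $(a,b)$ is constant, and one started inside is a martingale that stays inside. Hence
\[
 \Pi_{a,b}p_1(K)-p_2(K)=\E\,G(S_{t_2},K)\in[0,\E\,h(S_{t_2})],\qquad h(s):=G(s,s).
\]
The process $h(S)$ is a supermartingale. If $\tau$ is the first time at which $h(S)\le\epsilon$, then $\E\,h(S_{t_2})\le\epsilon+(b-a)\bP(\tau>t_2)$. On $\{\tau>t_2\}$ we have
\[
 N^2\min_{\{h\ge\epsilon\}}w^2\int_{t_1}^{t_2}V_t\,dt\le\qv S_{t_2}-\qv S_{t_1},
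\]
and the right-hand side has mean at most $(b-a)^2$. By Assumption \ref{ass:move}, $\bP(\tau>t_2)\to0$ uniformly in $S_{t_1}$.
\end{proof}

\begin{lemma}\label{lem:approx}
Under Assumption \ref{ass:move}, for every strict surface $P$ there are $\ell_n\in\cL$ with $P^{\ell_n}\to P$ pointwise.
\end{lemma}
\begin{proof}
Fix times $0=t_0<\dots<t_k=T$ and finitely many strikes. Start from $p(K)=(K-s_0)^+$. For $i=1,\dots,k$ in turn, and for each strike, replace $p$ by $\max(p,\lambda)$, where $\lambda$ is a supporting line of $P(t_i,\cdot)$ at that strike. After stage $i$ we have $p\le P(t_i,\cdot)$, with equality at the strikes.

Each $\lambda$ has slope in $(0,1)$ and $\lambda(0)<0$. Thus $\{\lambda>p\}$ is empty or an interval $(a,b)$ with $0<a<b<\infty$, and in the latter case $\max(p,\lambda)=\Pi_{a,b}p$. Perform the operations of stage $i$ on consecutive subintervals of $(t_{i-1},t_i)$ by Lemma \ref{lem:sweep}, and then apply Lemma \ref{lem:basic}(ii). This gives $\ell\in\cL$ with $P^\ell$ arbitrarily close to $P$ on the grid. Put prices are monotone in $t$ and $1$-Lipschitz in $K$, so refining the grid completes the proof.
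\end{proof}

\begin{lemma}\label{lem:correct}
Let Assumption \ref{ass:move} hold, let $P$ be strict and let $\cK$ be finite. If $\ell_n\in\cL$ and $P^{\ell_n}\to P$ pointwise, there are $\tilde\ell_n\in\cL$ that fit $\cK$ for all large $n$ and satisfy $\E|S_T^{\tilde\ell_n}-S_T^{\ell_n}|\to0$.
\end{lemma}
\begin{proof}
The conclusion implies that $P^{\tilde\ell_n}\to P$. By induction on the maturities, it is therefore enough to fit one maturity $\tau$, with strikes $K_1,\dots,K_k$, by changing $\ell_n$ only on an interval $I=(\tau-\delta,\tau)$ that lies after the previous maturity.

Take $r>0$ so small that the intervals $[K_j-r,K_j+r]$ are disjoint and lie in $(0,\infty)$. Let $w_j$ be a function as in Lemma \ref{lem:sweep} for the $j$th interval. Since $P$ is strict, for all small $\delta$ and then all large $n$,
\begin{equation}\label{eq:bracket}
 P^{\ell_n}(\tau-\delta,K_j)<P(\tau,K_j)<\tfrac12\big[P^{\ell_n}(\tau-\delta,K_j-r)+P^{\ell_n}(\tau-\delta,K_j+r)\big].
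\end{equation}
Fix such an $n$. For $z\in[0,N]^k$ and $\chi:[0,T]\to[0,1]$, set
\[
 \ell^{z,\chi}=(1-\chi)\ell_n+\chi\sum_jz_jw_j,\qquad e_j(z,\chi)=P^{\ell^{z,\chi}}(\tau,K_j)-P(\tau,K_j).
\]
For $\chi=\one_I$, the error $e_j$ depends only on $z_j$, because the $j$th payoff is affine on the other intervals. By \eqref{eq:bracket} and Lemma \ref{lem:sweep}, it is negative at $z_j=0$ and, for $N$ large, positive at $z_j=N$. Also, the spot moves by at most $2r$ during $I$.

Now let $\chi$ be smooth, supported in $I$, with $0\le\chi<1$. Then $\ell^{z,\chi}\in\cL$. By Lemma \ref{lem:basic}(ii), $e_j$ is continuous in $z$, and it converges to $e_j(\cdot,\one_I)$ uniformly on the cube as $\chi\to\one_I$ pointwise. The solutions are bounded in $L^2$. Hence we can choose $\chi$ so that the sign conditions on the faces persist and the mean absolute increment over $I$ is at most $3r$ for all $z$. The Poincar\'e--Miranda theorem gives $z$ with $e_j(z,\chi)=0$ for all $j$. For $\tilde\ell_n=\ell^{z,\chi}$, Lemma \ref{lem:basic}(i) yields
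\[
 \E|S_T^{\tilde\ell_n}-S_T^{\ell_n}|\le3r+\E|S_\tau^{\ell_n}-S_{\tau-\delta}^{\ell_n}|.
\]
Any positive martingale satisfies
\[
 \E\big[(\sqrt{S_\tau}-\sqrt{S_{\tau-\delta}})^2/\sqrt{S_{\tau-\delta}}\,\big]=2\big(\E\sqrt{S_{\tau-\delta}}-\E\sqrt{S_\tau}\big).
\]
For $S=S^{\ell_n}$ the right-hand side vanishes as $n\to\infty$ and then $\delta\to0$. By uniform integrability, so does $\E|S_\tau^{\ell_n}-S_{\tau-\delta}^{\ell_n}|$. It remains to let $r$ and $\delta$ tend to zero slowly with $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Sufficiency follows from Lemmas \ref{lem:approx} and \ref{lem:correct}. If Assumption \ref{ass:move} fails, there are $0<t_1<t_2$ such that $V$ vanishes on $[t_1,t_2]$ with probability $p>0$. Let $h$ be a butterfly payoff with $0\le h\le h(s_0)=1$. Every model \eqref{eq:lsv} has $\E h(S_{t_1})-\E h(S_{t_2})\le1-p$. This fails in a Black--Scholes model whose volatility is small before $t_1$ and large afterwards, and that model has a strict surface.
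\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
The put prices of a limit are continuous and equal $P$ on a dense set, so the limit lies in $\cC(P)$. Conversely, let $\Q^{\ell_k}\to\Q\in\cC(P)$. For each $n$, Lemma \ref{lem:correct} and Doob's inequality give fits of $\cK_n$ whose laws converge to $\Q$ as $k\to\infty$. Take a diagonal sequence.
\end{proof}

\subsection{Two independent copies}

In this subsection and the next, the hypotheses of Theorem \ref{thm:structure} hold and $\Q_n:=\Q^{\ell_n}\to\Q$, with $\ell_n\in\cL$.

A \emph{test process} is a process $\eta_t=\eta(t,X_{\cdot\wedge t})$, where $\eta$ is bounded and continuous on $[0,T]\times\Omega$. It is \emph{localised} if it vanishes unless $(t,S_t,V_t)$ lies in some compact subset of $(0,T)\times(0,\infty)^2$. Take two independent copies of $X$, marking the second by a prime. Let $\Lambda$ be the local time at zero of $D=S-S'$, that is, the compensator of $|D|$. For test processes $\zeta,\eta$ with $\zeta$ localised, define
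\[
 \cB(\zeta,\eta)=\E^{\Q\otimes\Q}\int_0^T\frac{\zeta_t\,\eta'_t}{V_t+V'_t}\,d\Lambda_t ,
\]
and define $\cB_n$ in the same way from $\Q_n$. The integrand is a bounded continuous functional of the paths, so Lemma \ref{lem:comp} gives
\begin{equation}\label{eq:Bconv}
 \cB_n(\zeta,\eta)\to\cB(\zeta,\eta).
\end{equation}
Let $k_\epsilon$ be a standard even mollifier and $\varphi_\epsilon=k_\epsilon*k_\epsilon$. The submartingale $(|\cdot|*\varphi_\epsilon)(D)$ has compensator $\int\varphi_\epsilon(D)\,d\qv D$, whose mean is at most $2s_0$. A second application of Lemma \ref{lem:comp} gives
\begin{equation}\label{eq:Bmoll}
 \cB(\zeta,\eta)=\lim_{\epsilon\to0}\E\int_0^T\frac{\zeta_t\,\eta'_t}{V_t+V'_t}\,\varphi_\epsilon(S_t-S'_t)\,\big(d\qv S_t+d\qv{S'}_t\big),
\end{equation}
and likewise for each $\cB_n$.

\begin{lemma}\label{lem:positive}
$\cB(\zeta,\zeta)\ge0$ for every localised test process $\zeta$.
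\end{lemma}
\begin{proof}
Fix $n$ and write $l_t=\ell_n(t,S_t)$. Under $\Q_n\otimes\Q_n$,
\begin{equation}\label{eq:shared}
 \frac{d\qv S+d\qv{S'}}{V+V'}=\frac{l^2V+l'^2V'}{V+V'}\,dt .
\end{equation}
The function $\ell_n$ is continuous and positive. Hence $l'/l\to1$ as $\epsilon\to0$, uniformly on the set where the integrand of \eqref{eq:Bmoll} is nonzero. So \eqref{eq:shared} may be replaced there by $l\,l'\,dt$. By independence,
\[
 \cB_n(\zeta,\zeta)=\lim_{\epsilon\to0}\int_0^T\!\!\int_\R\big(\E[\zeta_t\,l_t\,k_\epsilon(S_t-y)]\big)^2\,dy\,dt\ge0 .
\]
Now use \eqref{eq:Bconv}.
\end{proof}

We next compute $\cB$. Consider the measures $dt\,d\Q$ and $d\qv S_t\,d\Q$ on $[0,T]\times\Omega$. Their images under $(t,S_t)$ have densities $\rho$ and $2\partial_tP$, the latter by Tanaka's formula and the occupation formula. Disintegrate their images under $(t,S_t,X_{\cdot\wedge t})$ as
\[
 \nu^0_{t,s}(dx)\,dt\,ds\qquad\text{and}\qquad\nu^1_{t,s}(dx)\,dt\,ds .
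\]
Thus $\nu^0_{t,s}$ and $\nu^1_{t,s}$ are measures on $\Omega$ of masses $\rho(t,s)$ and $2\partial_tP(t,s)$. Write $v=v(x)$ for the final value of the $V$-coordinate of the stopped path $x$. By Assumption \ref{ass:pos}, $\nu^0_{t,s}$ is carried by $\{v>0\}$ for almost every $(t,s)$.

\begin{lemma}\label{lem:formula}
For test processes $\zeta,\eta$ with $\zeta$ localised,
\[
 \cB(\zeta,\eta)=\iint\big(\nu^1_{t,s}\otimes\nu^0_{t,s}+\nu^0_{t,s}\otimes\nu^1_{t,s}\big)\Big[\frac{\zeta(t,x)\,\eta(t,x')}{v+v'}\Big]\,dt\,ds .
\]
\end{lemma}
\begin{proof}
Use $(v+v')^{-1}=\int_0^\infty e^{-uv}e^{-uv'}du$. The $d\qv S$ term of \eqref{eq:Bmoll} becomes
\[
 \int_0^\infty\!\!\iint\nu^1_{t,s}[\zeta e^{-uv}]\Big(\int\varphi_\epsilon(s-s')\,\nu^0_{t,s'}[\eta e^{-uv}]\,ds'\Big)dt\,ds\,du .
\]
The inner integral converges almost everywhere to $\nu^0_{t,s}[\eta e^{-uv}]$. It is locally bounded, because $\rho$ is. The first factor has compact support in $(t,s)$ and is bounded by $Ce^{-cu}\partial_tP$ for some $C,c>0$. Dominated convergence applies. The $d\qv{S'}$ term is treated in the same way, mollifying $\nu^0_{t,s}[\zeta e^{-uv}]$ instead.
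\end{proof}

We use Pick's theorem in its half-plane form (see Agler and McCarthy, 2002). A function $f$ on a subset of $\{\operatorname{Re}z>0\}$ has a holomorphic extension with nonnegative real part if and only if all the finite matrices $\big[(f(z_i)+\overline{f(z_j)})/(z_i+\bar z_j)\big]$ are positive semidefinite.

\begin{proof}[Proof of Theorem \ref{thm:structure}, except (ii)]
Apply Lemmas \ref{lem:positive} and \ref{lem:formula} to $\zeta_t=\phi(t,S_t)h(X_{\cdot\wedge t})$. Here $\phi$ is continuous with compact support, and $h\in C_b(\Omega)$ vanishes outside $\{1/N<v<N\}$ for some $N$. As $\phi$ is arbitrary,
\begin{equation}\label{eq:pointwise}
 \big(\nu^1_{t,s}\otimes\nu^0_{t,s}+\nu^0_{t,s}\otimes\nu^1_{t,s}\big)\Big[\frac{h(x)h(x')}{v+v'}\Big]\ge0
\end{equation}
for almost every $(t,s)$. For each $N$, a countable family of such functions generates, under bounded pointwise limits, all bounded Borel functions vanishing outside $\{1/N<v<N\}$. So, off a single null set of $(t,s)$, \eqref{eq:pointwise} holds for all these Borel functions.

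Fix such a point and drop it from the notation. On $\{v>0\}$ put $\nu=\nu^0+\nu^1$ and $\alpha=d\nu^0/d\nu$. Let $\Sigma\subset[0,1]\times(0,\infty)$ be the support of the image of $\nu$ under $(\alpha,v)$. Take for $h$ linear combinations of normalised indicators of small neighbourhoods of points of $\Sigma$. Then \eqref{eq:pointwise} shows that the continuous kernel
\[
 \frac{(1-\alpha)\alpha'+\alpha(1-\alpha')}{v+v'}
\]
is positive semidefinite on $\Sigma$.

Since $\nu^0\ne0$, some point of $\Sigma$ has $\alpha'>0$. A point with $\alpha=0$ would give a zero diagonal entry with a nonzero entry in the same row, which is impossible. Thus $\alpha>0$ on $\Sigma$, and $\beta=(1-\alpha)/\alpha$ is the density of $\nu^1$ with respect to $\nu^0$ on $\{v>0\}$. Dividing the kernel by $\alpha\alpha'$, we find that
\[
 \frac{\beta+\beta'}{v+v'}\quad\text{is positive semidefinite on }\Sigma .
\]
For two points with $v=v'$, the determinant condition is $4\beta\beta'\ge(\beta+\beta')^2$, so $\beta=\beta'$. Hence $\beta=f(v)$ on $\Sigma$, for a function $f$ on the projection of $\Sigma$, which is $J_{t,s}$. By Pick's theorem, $f$ extends holomorphically with nonnegative real part. Replacing the extension by $\frac12(f(z)+\overline{f(\bar z)})$ gives $f_{t,s}\in\cH$.

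We have shown that $\one_{\{v>0\}}\nu^1_{t,s}=f_{t,s}(v)\,\nu^0_{t,s}$ for almost every $(t,s)$. Let $F$ be a Borel density of the image of $\one_{\{V>0\}}d\qv S\,d\Q$ under $(t,S_t,V_t)$ with respect to the image of $dt\,d\Q$. Then (i) holds. The measures $\one_{\{V>0\}}d\qv S\,d\Q$ and $F\,dt\,d\Q$ agree on the $\sigma$-field generated by $(t,X_{\cdot\wedge t})$, which is the predictable $\sigma$-field. The two continuous adapted increasing processes therefore coincide. Finally, $f(v)/v$ is nonincreasing by \eqref{eq:herglotz}, which gives the second inequality in \eqref{eq:elasticity}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Let $\phi\in C_c((0,T)\times(0,\infty)^2)$ and $\zeta_t=V_t\phi(t,S_t,V_t)$. This time replace \eqref{eq:shared} by $l^2dt$, and integrate out the second copy:
\[
 \cB_n(\zeta,1)=\lim_{\epsilon\to0}\E^{\Q_n}\int_0^T\phi(t,S_t,V_t)\,(\varphi_\epsilon*\rho_n)(t,S_t)\,d\qv S_t .
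\]
Apply Lemma \ref{lem:comp} to $u(S)$, where $u\ge0$ is convex and $C^2$, has linear growth, and satisfies $u''=2$ on the $s$-support of $\phi$. It shows that $\E^{\Q_n}\int|\phi|\,d\qv S$ is bounded and that $\E^{\Q_n}\int\phi\rho\,d\qv S$ converges. Since $\rho_n\to\rho$ locally uniformly, \eqref{eq:Bconv} gives $\cB(\zeta,1)=\E^\Q\int\phi\rho\,d\qv S$.

Compare this with Lemma \ref{lem:formula}, exchanging the variables in its second term. For almost every $(t,s)$,
\[
 \nu^1\otimes\nu^0\Big[\big(h(v')-h(v)\big)\frac{v'}{v+v'}\Big]=0
\]
for all $h\in C_c(0,\infty)$, and hence for all bounded Borel $h$ with $h(0)=0$. The choice $h=\one_{(0,\infty)}$ gives $\nu^1(v=0)=0$. Writing $f_{t,s}(v)=v\,r(v)$ and symmetrising, we obtain
\[
 \nu^0\otimes\nu^0\Big[\big(h(v')-h(v)\big)\big(r(v')-r(v)\big)\frac{vv'}{v+v'}\Big]=0 .
\]
With $h=\arctan r$, it follows that $r$ is $\pi_{t,s}$-almost everywhere constant. Comparing the masses of $\nu^1$ and $\nu^0$ gives $r\,\E[V_t\mid S_t=s]=2\partial_tP/\rho$, which is \eqref{eq:classical}.
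\end{proof}

\subsection{Monotonicity}

We compare the paths on which $V<c$ with those on which $V>c$ through the LV model with coefficient $\sqrt c\,\ell_n$. A bounded payoff is used because the $\ell_n$ have no common bound. Given $t$ and $\delta$, let
\[
 \hat S_u=\frac{S_{t+\delta u}-S_t}{\sqrt\delta}\quad(0\le u\le1),\qquad
 \Phi_{t,\delta}(S)=\int_1^2\big(-\hat S_{1\wedge H_r}\big)^+dr ,
\]
where $H_r$ is the hitting time of $-r$ by $\hat S$. The integrand equals $r$ if $r\le-\min\hat S$, and $r\wedge(-\hat S_1)^+$ otherwise. So $\Phi_{t,\delta}$ takes values in $[0,2]$ and is a Lipschitz function of $\hat S$.

\begin{proof}[Proof of Theorem \ref{thm:structure}(ii)]
Fix $t$, $\delta$ and $c>0$. Let $E_\delta$ be the closed set of paths on which $V$ takes the value $c$ during $[t,t+\delta]$. Lemma \ref{lem:compare} provides equicontinuous functions $\gamma_n$, which converge locally uniformly along a subsequence to some $\gamma^\delta$. Test the inequalities of that lemma against nonnegative bounded continuous functions of $X_{\cdot\wedge t}$ that vanish off $\{V_t<c\}$ or off $\{V_t>c\}$, and let $n\to\infty$. As $E_\delta$ is closed, we obtain, with $e_\delta=2\Q(E_\delta\mid\cG_t)$,
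\begin{equation}\label{eq:separate}
\begin{aligned}
 \E^\Q[\Phi_{t,\delta}\mid\cG_t]&\le\gamma^\delta(S_t)+e_\delta&&\text{on }\{V_t<c\},\\
 \E^\Q[\Phi_{t,\delta}\mid\cG_t]&\ge\gamma^\delta(S_t)-e_\delta&&\text{on }\{V_t>c\}.
\end{aligned}
\end{equation}
By continuity of $V$, $e_\delta\to0$ in probability on $\{V_t\ne c\}$ as $\delta\to0$.

For almost every $t$, almost surely $V_t>0$ and $\qv S$ has derivative $\beta_t=F(t,S_t,V_t)$ at $t$. By the Dambis--Dubins--Schwarz theorem, $\hat S$ is a time change of a Brownian motion $b$ independent of $\cG_t$. For such $t$, the clock converges uniformly to $u\mapsto\beta_tu$. Therefore, in probability,
\[
 \E^\Q[\Phi_{t,\delta}\mid\cG_t]\to\Psi(\beta_t),\qquad\Psi(\beta):=\int_1^2\E\big(-b_{\beta\wedge H_r}\big)^+dr ,
\]
where $H_r$ now refers to $b$. Tanaka's formula shows that $\Psi$ is strictly increasing.

Take two copies of $X$ that share $S_t$ and are conditionally independent given it. Subtract the inequalities \eqref{eq:separate}, so that $\gamma^\delta(S_t)$ cancels, and let $\delta\to0$. This gives $\beta_t\le\beta'_t$ almost surely on $\{V_t<c<V'_t\}$. Letting $c$ range over the rationals, we get $f_{t,s}(v)\le f_{t,s}(v')$ for $\pi_{t,s}\otimes\pi_{t,s}$-almost all $v<v'$, for almost every $(t,s)$. Since $f_{t,s}$ is continuous, it is nondecreasing on $J_{t,s}$.
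\end{proof}

\subsection{Travelling waves}

The function $g_A$ is the effective variance produced by a periodic leverage profile that moves rapidly through the spot. The corresponding cell problem has an explicit solution.

\begin{lemma}\label{lem:cell}
Let $A$ be smooth, positive and periodic with mean one. Define $a$ by $a(\vartheta(y))=A(y)$, where $\vartheta(y)=\int_0^yA$. For each $v\ge0$ there is a smooth periodic function $\chi_v$ such that
\[
 v\,a\chi_v''-\chi_v'=v\,a-g_A(v),\qquad|a\chi_v''|\le\max A .
\]
The $\chi_v$ depend measurably on $v$, and are bounded in $C^2$ for $v$ in bounded sets.
\end{lemma}
\begin{proof}
Take $\chi_0=0$. For $v>0$ let $I(y)=\int_0^\infty A(y+r)e^{-r/v}dr$, so that $I'=I/v-A$ and $0\le I\le v\max A$. Define $\chi_v(0)=0$ and $\chi_v'(\vartheta(y))=g_A(v)-I(y)$. The mean of $\chi_v'$ is the mean of $(g_A(v)-I)A$, which is zero, so $\chi_v$ is periodic. Differentiating in $y$ gives $a\chi_v''=A-I/v$, and all the claims follow.
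\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:waves}]
\textbf{Step 1: reduction.} Each $g_A$ is increasing, because $R_A\ge0$. If $A=\sum_k\hat A_ke^{iky}$, then
\begin{equation}\label{eq:fourier}
 g_A(v)=\sum_k|\hat A_k|^2\frac{v}{1+k^2v^2},
\end{equation}
so $g_A(v)/v$ is nonincreasing. Hence $g(v)\le g(1)(1+v)$ for all $g\in\cW$. Since $\cC$ is closed, the stability argument of Lemma \ref{lem:basic}(ii) lets us assume that all $\ell_j$ lie in $\cL$ and that each $g_j$ is a finite combination of functions $g_A$. Splitting the sums and increasing $q$, we may assume that $g_j=g_{A_j}$. Let $a_j$ be the profile given by Lemma \ref{lem:cell}, and put $\psi_j(t,s)=\int_{s_0}^sdy/\ell_j(t,y)$.

\medskip\noindent\textbf{Step 2: construction.} For $n\ge q$, set $\Delta=T/n$, $t_i=i\Delta$ and
\[
 I_{ij}=\big[t_i+(j-1)\Delta/n,\;t_i+j\Delta/n\big),\qquad I_j=\bigcup_{i<n}I_{ij},\qquad I_0=[0,T]\setminus\bigcup_{j\ge1}I_j .
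\]
For a large parameter $N$, define $\ell^{n,N}\in\bar\cL$ by $\ell^{n,N}=\ell_0$ for $t\in I_0$, and
\[
 \ell^{n,N}(t,s)=\ell_j(t,s)\sqrt{n\,a_j\big(N\psi_j(t,s)-\tfrac12nN^2t\big)}\qquad\text{for }t\in I_j,\ j\ge1 .
\]
Let $S$ be the corresponding solution and $\Theta^j_t=N\psi_j(t,S_t)-\frac12nN^2t$. Then
\begin{equation}\label{eq:driven}
 dS_t=\sum_{j=0}^q\ell_j(t,S_t)\,dM^j_t,\qquad
 dM^0=\one_{I_0}\sqrt V\,dW,\quad dM^j=\one_{I_j}\sqrt{n\,a_j(\Theta^j)V}\,dW .
\end{equation}

\medskip\noindent\textbf{Step 3: averaging.} Fix $n$ and a window $I_{ij}$, put $v=V_{t_i}$, and omit the index $j$ from $a,\psi,\Theta$. On this window,
\[
 d\Theta=N\sqrt{naV}\,dW-\tfrac12nN^2dt+N\big(\partial_t\psi-\tfrac12naV\partial_s\ell_j\big)dt .
\]
We have $\ell^{n,N}(t,s)\le C_ns$ with $C_n$ independent of $N$. So $S$ stays in a compact subset of $(0,\infty)$ with probability close to one, uniformly in $N$. It\^o's formula for $2(nN^2)^{-1}\chi_v(\Theta)$ then shows that
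\[
 \int_{I_{ij}}\big(V_t\,a\chi_v''-\chi_v'\big)(\Theta_t)\,dt\to0\qquad\text{in probability as }N\to\infty .
\]
By Lemma \ref{lem:cell}, the integrand differs from $V_t\,a(\Theta_t)-g_j(v)$ by at most $2|V_t-v|\max A_j$. The increment of $\qv{M^j}$ over $I_{ij}$ is therefore $\Delta\,g_j(V_{t_i})$, up to an error bounded by $2\Delta\max A_j\,\operatorname{osc}_{[t_i,t_{i+1}]}V$ and a term that vanishes in probability. Choosing $N=N(n)$ large enough, we obtain, as $n\to\infty$,
\[
 \qv{M^j}_t\to\int_0^tg_j(V_u)\,du\quad\text{in probability},\qquad j\ge1,\ t\le T .
\]

\medskip\noindent\textbf{Step 4: the limit.} The $M^j$ are mutually orthogonal. For $j\ge1$ the measure of $I_j$ tends to zero, so $M^0\to\int\sqrt V\,dW$ uniformly in probability. If $U$ is a bounded martingale, then $d\qv{U,W}=h\,dt$ with $\int_0^Th^2dt<\infty$, and
\[
 |\qv{M^j,U}_t|^2\le\qv{M^j}_T\int_{I_j}h^2\,dt\to0\quad\text{in probability},\qquad j\ge1 .
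\]
Jacod's theorem (Jacod and Shiryaev, 2003, Theorem IX.7.3) applies to continuous local martingales whose brackets converge in probability and whose brackets with all bounded martingales tend to zero. It states that they converge stably to a conditionally Gaussian martingale with the limiting bracket. Hence $(Y,M^0,\dots,M^q)$ converges in law to $(Y,\int\sqrt V dW,(\int\sqrt{g_j(V)}\,dB^j)_{j\ge1})$.

Solutions of a fixed Lipschitz equation converge in law, jointly with their drivers, when these drivers are continuous local martingales that converge in law (Kurtz and Protter, 1991, Theorem 5.4). Applied to \eqref{eq:driven}, this shows that $\Q^{\ell^{n,N(n)}}$ converges to the law defined by \eqref{eq:limitsde}. That law lies in $\cC$ by Lemma \ref{lem:basic}(ii).

\medskip\noindent\textbf{Step 5: elements of $\cW$.} By mollification and scaling, $g_A\in\cW$ for every bounded nonnegative periodic Borel function $A$. The choice $A=1$ gives $v$. If $A(y)=\sqrt{2\lambda p}\,e^{-\lambda y}$ on the period $[0,p)$, then $R_A(r)\to e^{-\lambda r}$ boundedly as $p\to\infty$, which gives $v/(1+\lambda v)$. The constant $1$ is the limit of $\lambda v/(1+\lambda v)$. For $0<\gamma<1$, the power $v^\gamma$ is a multiple of $\int_0^\infty v(1+\lambda v)^{-1}\lambda^{-\gamma}d\lambda$. This proves (a).

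For $A=1+\cos ky$, formula \eqref{eq:fourier} gives $2g_A=2v+v/(1+k^2v^2)$. If $f$ is as in (b), its measure $m$ has no atom at $\infty$, and $M=\int(1+k^2)\,m(dk)$. Integrating $2v+v/(1+k^2v^2)$ against $(1+k^2)\,m(dk)$ gives $f+2Mv$.
\end{proof}

\section{LSV calibration}

We first show that an exact fit can remove the stochastic volatility altogether. We use the following results of Lowther (2008, Theorems 1.3 and 1.5 and Lemma 1.4). For a strict surface $P$ there is a continuous strong Markov martingale with put prices $P$, and it is unique in law. We call it the LV model of $P$. Any continuous strong Markov martingales whose put prices converge to $P$ converge to it in finite-dimensional distributions.

\begin{proposition}\label{prop:LV}
Let Assumption \ref{ass:pos} hold and let $P$ be strict. The law under which $Y$ has its given distribution and $S$ is an independent LV model of $P$ belongs to $\cC(P)$.
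\end{proposition}
\begin{proof}
Lemma \ref{lem:approx} with $V\equiv1$ gives $\ell_n\in\cL$ such that the put prices of $dS^n=\ell_n(t,S^n)\,dB$ converge to $P$. By Theorem \ref{thm:waves} with $\ell_0=0$ and $g_1=1$, and by Assumption \ref{ass:pos}, the law of $(S^n,Y)$ lies in $\cC$. The finite-dimensional distributions of $S^n$ converge to those of the LV model. For uniformly integrable martingales with a continuous limit, this implies weak convergence on path space (Aldous, 1989, Proposition 1.2).
\end{proof}

Now let $Y=V$ be the Heston factor
\[
 dV_t=\kappa(\theta-V_t)\,dt+\xi\sqrt{V_t}\,dW^V_t,\qquad d\qv{W,W^V}_t=\bar\eta\,dt,
\]
with $\kappa,\theta,\xi,V_0>0$ and $|\bar\eta|<1$. The law of $V_t$ has no atom at zero, so Assumption \ref{ass:pos} holds whether or not the Feller condition does.

\begin{corollary}\label{cor:heston}
Let $P$ be the surface of the Heston model $dS=S\sqrt V\,dW$, and let $(\cK_n)$ be as in Problem \ref{prob:limit}. There are $\ell_n,\tilde\ell_n\in\cL$, both fitting $\cK_n$ exactly, such that $S^{\ell_n}$ converges in law to the Heston model and $S^{\tilde\ell_n}$ to the LV model of $P$. In particular, some bounded continuous payoff $G$ of the spot path satisfies
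\[
 \lim_{n\to\infty}\big|\E\,G(S^{\ell_n})-\E\,G(S^{\tilde\ell_n})\big|>0 .
\]
\end{corollary}
\begin{proof}
The Heston spot is a martingale. Given $W^V$, its logarithmic increments are independent nondegenerate Gaussian variables. It follows that $P$ is strict, and that for $t>0$ the law of $(S_t,V_t)$ is equivalent to the product of its marginals. The Heston law lies in $\cC(P)$ by Lemma \ref{lem:basic}(ii). Propositions \ref{prop:limits} and \ref{prop:LV} therefore give the two sequences.

In the Heston model, the conditional mean of $\qv{\log S}_T-\qv{\log S}_t$ given the past of $S$ is a nonconstant affine function of $V_t$, for $0<t<T$. It is not a function of $S_t$. So the Heston spot is not Markov, and the two limits differ.
\end{proof}

\begin{remark}[The optimal transport model]
With $Z=\log S$, Guo, Loeper and Wang (2022) consider models in which $d\qv Z=\sigma^2(t,Z,V)\,dt$ and the correlation is $\bar\eta\sqrt V/\sigma$. They choose this correlation for tractability. Theorem \ref{thm:waves} shows that it also arises from ordinary LSV models. Taking $\ell_0=s$ and $\ell_j=sL_j(t,\log s)$, the limit has
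\[
 \sigma^2=V+\sum_jL_j^2(t,Z)\,g_j(V),\qquad d\qv{Z,V}=\bar\eta\xi V\,dt,
\]
which is exactly of their form. Conversely, suppose that a model of their form has a Dupire surface. By Theorem \ref{thm:structure}, it can be approximated by leverage models only if, for almost every $(t,z)$ and almost everywhere for the conditional law of $V$, the function $\sigma^2(t,z,\cdot)$ is nondecreasing and agrees with an element of $\cH$.
\end{remark}

\begin{remark}[Admissibility]
Theorem \ref{thm:exact} has no analogue for that class when $\bar\eta\ne0$, because it imposes $\sigma^2\ge\bar\eta^2V$. If the at-the-money put price at $T$ tended to zero along a sequence of such martingale models, Doob's inequality would force $\qv Z_T\to0$ in probability. This contradicts the lower bound. Absence of arbitrage alone therefore does not make the transport problem admissible.
\end{remark}

\begin{remark}[Rough factors]
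Lognormal factors, including rough Bergomi, are strictly positive, so Assumption \ref{ass:pos} holds for them. The rough Heston factor, with kernel $t^{\alpha-1}/\Gamma(\alpha)$, $\frac12<\alpha<1$ and $\kappa\theta>0$, satisfies Assumption \ref{ass:move}. Indeed, if $V$ vanished on $[t_1,t_2]$, then on that interval
\[
 0=V_0+\frac{\kappa\theta\,t^\alpha}{\Gamma(\alpha+1)}+\int_0^{t_1}\frac{(t-u)^{\alpha-1}}{\Gamma(\alpha)}\big(\xi\sqrt{V_u}\,dW^V_u-\kappa V_u\,du\big).
\]
After an integration by parts, the right-hand side is seen to be analytic in $t>t_1$ and to tend to infinity. This is a contradiction, so Theorem \ref{thm:exact} and Proposition \ref{prop:limits} apply to this factor.
\end{remark}

\appendix
\section{Appendix}
\subsection{Convergence of compensators}

\begin{lemma}\label{lem:comp}
Let $U^n,U$ be nonnegative continuous submartingales on $[0,T]$, each on its own filtered space, with compensators $C^n,C$. Let $G^n,G$ be continuous, adapted and uniformly bounded. If $(U^n,G^n)\to(U,G)$ in law and $(U^n_T)$ is uniformly integrable, then $\E\int_0^TG^n\,dC^n\to\E\int_0^TG\,dC$.
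\end{lemma}
\begin{proof}
Stopping when $C^n$ exceeds $\lambda$ gives $\E(C^n_T-\lambda)^+\le\E[U^n_T;\,C^n_T>\lambda]$, and $\bP(C^n_T>\lambda)\le\E U^n_T/\lambda$. So $(C^n_T)$ is uniformly integrable. For a partition $(t_i)$ of mesh $\delta$,
\[
 \Big|\E\int_0^TG^n\,dC^n-\sum_i\E\big[G^n_{t_i}(U^n_{t_{i+1}}-U^n_{t_i})\big]\Big|\le\E\Big[C^n_T\sup_{|t-u|\le\delta}|G^n_t-G^n_u|\Big].
\]
By tightness of $(G^n)$, the right-hand side tends to zero with $\delta$, uniformly in $n$. The same holds for $(U,G)$. For a fixed partition the sum converges, because each family $(U^n_t)_n$ is uniformly integrable.
\end{proof}

\subsection{Comparison with a Local Volatility model}

\begin{lemma}\label{lem:compare}
Let $\ell\in\cL$, $c>0$ and $0\le t<t+\delta\le T$. Write $S=S^\ell$, and let $E$ be the event that $V$ takes the value $c$ on $[t,t+\delta]$. There is a function $\gamma:[0,\infty)\to[0,2]$, with a modulus of continuity depending only on $\delta$, such that
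\begin{align*}
 \E[\Phi_{t,\delta}(S)\mid\cF_t]&\le\gamma(S_t)+2\bP(E\mid\cF_t)\quad\text{on }\{V_t<c\},\\
 \E[\Phi_{t,\delta}(S)\mid\cF_t]&\ge\gamma(S_t)-2\bP(E\mid\cF_t)\quad\text{on }\{V_t>c\}.
\end{align*}
\end{lemma}
\begin{proof}
Let $U$ solve $dU_\tau=\sqrt c\,\ell(\tau,U_\tau)\,dW_\tau$, and set $\gamma(x)=\E[\Phi_{t,\delta}(U)\mid U_t=x]$. By Lemma \ref{lem:basic}(i), the solutions started at $x$ and $x'$ are ever more than $\epsilon$ apart with probability at most $|x-x'|/\epsilon$. This gives the modulus of continuity.

Fix $x>0$ and $r\in[1,2]$. Absorb $U$ at $x-r\sqrt\delta$ if this level is positive, and let $u(\tau,y)$ be the value, for the absorbed diffusion, of the payoff $h(y)=(x-y)^+/\sqrt\delta$ at time $t+\delta$. Then $0\le u\le2$ and $u$ is continuous. In the interior it is a classical solution of $\partial_\tau u+\frac c2\ell^2\partial_{yy}u=0$.

The function $u$ is convex in $y$, by the coupling of Hobson (1998). Start independent copies $U^1,U^2,U^3$ from $y_1<y_2<y_3$, and consider at time $t+\delta$ the quantity
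\[
 (U^3-U^2)h(U^1)-(U^3-U^1)h(U^2)+(U^2-U^1)h(U^3).
\]
It is nonnegative if no two copies have met. It is antisymmetric in the copies, so by the strong Markov property it has mean zero on the event that two have met. By independence and the martingale property, its mean is $(y_3-y_2)u(\tau,y_1)-(y_3-y_1)u(\tau,y_2)+(y_2-y_1)u(\tau,y_3)$, which is therefore nonnegative.

Now work conditionally on $\cF_t$, with $x=S_t$. Stop $u(\tau,S_\tau)$ when $S$ reaches the barrier, when $V$ reaches $c$, or at $t+\delta$, whichever comes first. Its drift is $\frac12(V-c)\ell^2\partial_{yy}u$. It is thus a bounded supermartingale on $\{V_t<c\}$ and a bounded submartingale on $\{V_t>c\}$. Outside $E$ its final value is $(-\hat S_{1\wedge H_r})^+$, and both quantities lie in $[0,2]$. Integrating over $r\in[1,2]$ completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
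\small
\item Abergel, F. and Tachet, R. (2010). A nonlinear partial integro-differential equation from mathematical finance. \emph{Discrete Contin. Dyn. Syst.} 27.
\item Agler, J. and McCarthy, J. E. (2002). \emph{Pick Interpolation and Hilbert Function Spaces}. AMS.
\item Aldous, D. (1989). Stopping times and tightness II. \emph{Ann. Probab.} 17.
\item Audenaert, K. M. R. (2011). A characterisation of anti-L\"owner functions. \emph{Proc. Amer. Math. Soc.} 139.
\item Avellaneda, M. and Majda, A. J. (1991). An integral representation and bounds on the effective diffusivity in passive advection by laminar and turbulent flows. \emph{Comm. Math. Phys.} 138.
\item Bensoussan, A., Lions, J.-L. and Papanicolaou, G. (1978). \emph{Asymptotic Analysis for Periodic Structures}. North-Holland.
\item Chacon, R. V. and Walsh, J. B. (1976). One-dimensional potential embedding. \emph{S\'eminaire de Probabilit\'es X}.
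\item Chassagneux, J.-F., Cr\'epey, S., Loeper, G. and Ruelland, J. (2026). Well-posedness of semimartingale optimal transport with partial marginal constraints for model calibration. arXiv:2611.17902.
\item Cuchiero, C., Khosrawi, W. and Teichmann, J. (2020). A generative adversarial network approach to calibration of local stochastic volatility models. \emph{Risks} 8.
\item Dupire, B. (1994). Pricing with a smile. \emph{Risk} 7.
\item El Karoui, N., Jeanblanc-Picqu\'e, M. and Shreve, S. E. (1998). Robustness of the Black and Scholes formula. \emph{Math. Finance} 8.
\item Golden, K. and Papanicolaou, G. (1983). Bounds for effective parameters of heterogeneous media by analytic continuation. \emph{Comm. Math. Phys.} 90.
\item Guo, I., Loeper, G. and Wang, S. (2022). Calibration of local-stochastic volatility models by optimal transport. \emph{Math. Finance} 32. arXiv:1906.06478.
\item Guyon, J. and Henry-Labord\`ere, P. (2012). Being particular about calibration. \emph{Risk} 25.
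\item Gy\"ongy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields} 71.
\item Hobson, D. G. (1998). Volatility misspecification, option pricing and superreplication via coupling. \emph{Ann. Appl. Probab.} 8.
\item Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\item Jourdain, B. and Zhou, A. (2020). Existence of a calibrated regime switching local volatility model. \emph{Math. Finance} 30.
\item Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.} 19.
\item Lacker, D., Shkolnikov, M. and Zhang, J. (2020). Inverting the Markovian projection, with an application to local stochastic volatility models. \emph{Ann. Probab.} 48.
\item Lowther, G. (2008). Fitting martingales to given marginals. arXiv:0808.2319.
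\item \emph{Well-posedness of calibrated stochastic volatility models via mutual information}. Preprint, arXiv:2612.49511.
\end{list}

\end{document}
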